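# ONE FILTER, TWO BOUNDS: A PATHWISE PROOF OF THE STATIONARITY THEOREM FOR TIDE AND DPSGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *More Noise, Less Damage* bounds the stationarity floor of noisy gradient descent on smooth nonconvex objectives. The floor is $O(\eta^2)$ under the telescoping noise of TIDE and $O(\eta)$ under the independent noise of DPSGD. Existing proofs of such bounds either treat the two kinds of noise by different arguments or unify them through periodic restarts. We derive both bounds from one deterministic inequality, whose core is a three-line calculation. For any noise sequence, the inequality controls the squared gradients by an exponential moving average of the noise. Only the second moment of that average then remains to be estimated, and no conditioning on the iterates is needed. The proof recovers the DPSGD bound exactly, improves every term of the TIDE bound, and extends the step-size range from $\eta\le 1/(4l)$ to $\eta\le 1/l$.

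## 1 INTRODUCTION

Two noise sequences of similar magnitude can affect gradient descent very differently. Anonymous (2027), which we call the source paper, uses this fact to design TIDE, a defense against gradient inversion whose perturbations telescope. Its main result, Theorem 4.3, bounds the time-averaged squared gradient norm of both TIDE and DPSGD (Abadi et al., 2016). Tuning the step size then gives the rates $T^{-2/3}$ and $T^{-1/2}$.

The two bounds are usually explained in different ways. Independent noise is removed by conditioning on the current iterate. Telescoping noise is removed by subtracting its running sum from the trajectory. Neither argument gives the other bound: TIDE's noise is correlated with the iterate, and the running sum of DPSGD's noise grows without bound.

We show that one argument suffices if the running sum is discounted by the factor $1-l\eta$ per step, where $l$ is the smoothness constant. The discounted sum stays bounded in mean square for both methods. With this factor, the error terms of the descent inequality also combine into a complete square.

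This paper contributes the following:

- **One Deterministic Inequality:** Theorem 4.3 below bounds the squared gradients along every trajectory, with no assumption on the noise.
- **The Full Theorem as a Consequence:** Two short second-moment estimates, neither involving the loss or the iterates, give both stationarity bounds (Theorem 4.4) and both tuned rates (Corollary 4.5). The hypotheses are weaker than in the source paper, and the constants are equal or smaller.

## 2 RELATED WORK

**Independent and Telescoping Noise** The DPSGD bound is the classical nonconvex SGD estimate of Ghadimi & Lan (2013). For $\beta=0$, TIDE is the anticorrelated perturbed gradient descent of Orvieto et al. (2022), up to scaling. The standard tool for such noise is the virtual sequence of perturbed iterate analysis (Mania et al., 2017), applied to nonconvex error feedback by Karimireddy et al. (2019) and Stich & Karimireddy (2019). Combining it with the classical SGD argument gives the simplest earlier route to the source theorem that we know. Our proof keeps two standard devices: measuring descent at a shifted point, and completing a square as in the analysis of biased gradients (Ajalloeian & Stich, 2020).

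**Unified and Pathwise Analyses** The closest work is that of Koloskova et al. (2023). They explain why the analyses of independent and anticorrelated noise are incompatible, and reconcile them by restarting the virtual sequence about every $1/(l\eta)$ steps. Koloskova et al. (2024) extend this method to arbitrary data orders. Our discounting is a gradual version of their restart, and the time scale is theirs. Weighted averages of the noise are also a classical tool for asymptotic convergence in stochastic approximation (Ljung, 1978; Wang et al., 1997). To our knowledge, the finite-time inequality (6) and its use to prove both bounds are new.

## 3 NOISE INJECTION AND THE TARGET GUARANTEE

We first fix the two recursions and then state the result to be proved.

### 3.1 Noise Injection

The source theorem concerns exact gradients and assumes that clipping is inactive along the trajectory (see its Appendix A.2). Both methods therefore start from a deterministic $w_0\in\mathbb R^d$ and follow

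$$w_{t+1}=w_t-\eta\,(g_t+n_t),\qquad g_t:=\nabla L(w_t). \tag{1}$$

They differ only in the noise:

$$\text{DPSGD: } n_t=\xi_t,\qquad\quad \text{TIDE: } n_t=\xi_t+e_{t-1},\quad e_t=\beta e_{t-1}-(1-\beta)\xi_t. \tag{2}$$

Here $\beta\in[0,1)$. In the source paper, the vectors $\xi_t\sim\mathcal N(0,a^2\sigma^2I_d)$ and the warm start $e_{-1}\sim\mathcal N\big(0,\frac{1-\beta}{1+\beta}a^2\sigma^2I_d\big)$ are independent. For $T\ge1$, write

$$V:=a^2d\sigma^2,\qquad \Delta:=L(w_0)-\inf L,\qquad \bar G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2 .$$

### 3.2 Target Guarantee

For an $l$-smooth, lower-bounded loss and $0<\eta\le 1/(4l)$, Theorem 4.3 of the source paper states that

$$\bar G_T^{\rm TIDE}\le\frac{4\Delta}{\eta T}+\frac{2l\eta V}{T(1-\beta^2)}+\frac{10\,l^2\eta^2V}{1-\beta^2},\qquad\quad \bar G_T^{\rm DPSGD}\le\frac{2\Delta}{\eta T}+l\eta V. \tag{3}$$

## 4 ONE FILTER FOR BOTH METHODS

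### 4.1 The Filtered Noise

For $0<\eta\le1/l$, set $q:=1-l\eta\in[0,1)$ and define

$$m_{-1}:=0,\qquad m_t:=q\,m_{t-1}+(1-q)\,n_t=l\eta\sum_{s=0}^tq^{t-s}n_s, \tag{4}$$

with the convention $0^0=1$. We measure descent at the points

$$z_t:=w_t+\frac ql\,m_{t-1}. \tag{5}$$

Two properties motivate this choice.

**1. The shift replaces the noise by its average.** The sequence $z_t$ starts at $w_0$ and moves by $-\eta(g_t+m_t)$, whereas $w_t$ moves by $-\eta(g_t+n_t)$. Cancellation in the noise makes $m_t$ small, whether it comes from independence or from telescoping.

**2. The filter is gradient descent on a quadratic.** For $L(w)=\frac l2\|w\|^2$ and $w_0=0$, recursion (1) reads $w_{t+1}=qw_t-\eta n_t$. Hence $g_{t+1}=-m_t$, so on this loss $\|m_t\|$ is exactly the gradient norm caused by the noise.

### 4.2 Theoretical Analysis

**Assumption 4.1 (Smooth, Lower-Bounded Loss).** *The function $L:\mathbb R^d\to\mathbb R$ is differentiable and bounded below, and $\nabla L$ is $l$-Lipschitz for some $l>0$.*

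**Assumption 4.2 (Second Moments).** *The vectors $e_{-1},\xi_0,\xi_1,\dots$ are independent and centered, with $\mathbb E\|\xi_t\|^2=V$ and $\mathbb E\|e_{-1}\|^2=\frac{1-\beta}{1+\beta}V$.*

The Gaussian model of Section 3.1 satisfies Assumption 4.2. Our first result does not need that assumption.

**Theorem 4.3 (Pathwise Bound).** *Let Assumption 4.1 hold and let $0<\eta\le1/l$. For every sequence $n_0,n_1,\dots\in\mathbb R^d$ and every $T\ge1$, the iterates (1) satisfy*

$$\sum_{t=0}^{T-1}\|\nabla L(w_t)\|^2\le\frac{2\Delta}{\eta}+(1+q)\sum_{t=0}^{T-1}\|m_t\|^2. \tag{6}$$

The proof is in Appendix A.1. Inserting the two noise sequences (2) gives the main result.

**Theorem 4.4 (Both Stationarity Bounds).** *Under Assumptions 4.1 and 4.2, for all $\beta\in[0,1)$, $0<\eta\le1/l$ and $T\ge1$,*

$$\bar G_T^{\rm TIDE}\le\frac{2\Delta}{\eta T}+\frac{8\,l^2\eta^2V}{1-\beta^2}, \tag{7}$$

$$\bar G_T^{\rm DPSGD}\le\frac{2\Delta}{\eta T}+l\eta V. \tag{8}$$

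These bounds imply (3) term by term. They are proved in Appendix A.2.

**Corollary 4.5 (Tuned Rates).** *Suppose in addition that $\Delta,V>0$. Whenever the indicated step size is at most $1/l$,*

$$\text{DPSGD: }\ \eta=\sqrt{\frac{2\Delta}{lVT}}\quad\Longrightarrow\quad \bar G_T^{\rm DPSGD}\le2\sqrt{\frac{2l\Delta V}{T}},$$

$$\text{TIDE: }\ \eta=\Big(\frac{\Delta(1-\beta^2)}{5l^2VT}\Big)^{1/3}\quad\Longrightarrow\quad \bar G_T^{\rm TIDE}\le\frac95\Big(\frac{40\,l^2\Delta^2V}{(1-\beta^2)T^2}\Big)^{1/3}.$$

These are the step sizes of Theorem 4.4 in the source paper. Its TIDE rate has the prefactor $3$ in place of $9/5$, and an additional $O(T^{-4/3})$ term. Appendix A.3 carries out the substitution.

**Remark 4.6 (Tightness of the Noise Term).** On the quadratic of Section 4.1, $\Delta=0$ and the left side of (6) equals $\sum_{t=0}^{T-2}\|m_t\|^2$. For the unclipped recursion (1), the noise term in (6) is therefore attained for every noise sequence, apart from its last summand and the factor $1+q<2$.

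## 5 COMPARISON WITH EXISTING PROOFS

**The Source Proof.** It uses three preliminary lemmas, six steps for TIDE, and a separate three-step argument for DPSGD. Its auxiliary trajectory does not start at $w_0$, so the initial offset must be estimated. It also bounds gradients at the auxiliary points, so the result must be transferred back to $w_t$. Our proof needs neither step.

**Virtual Iterates with the Classical SGD Argument.** The virtual sequence $\tilde w_t=w_t+\eta\sum_{s<t}n_s$ already avoids the offset and the transfer. For the TIDE half alone, that argument is about as short as ours. Our saving is on the theorem as a whole.

Under DPSGD, $\mathbb E\|\tilde w_t-w_t\|^2=\eta^2tV$ is unbounded. This route therefore needs a second argument, which applies descent along a different trajectory and uses conditional expectations to cancel $\langle g_t,\xi_t\rangle$. The two arguments can be packaged in one framework, as in Stich & Karimireddy (2019), but both are still needed. In our proof, the second is replaced by a geometric series, and expectations enter only after the optimization argument has ended.

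**Restarted Virtual Iterates.** Koloskova et al. (2023) treat both kinds of noise with one construction. It divides time into blocks and distinguishes restart steps from ordinary steps. The resulting bound has two separate noise sums and is stated up to unspecified constants. Our proof treats every step alike, has one noise sum, and reaches the explicit constants required by (3).

## 6 CONCLUSION

The stationarity bounds for TIDE and DPSGD are two instances of one pathwise inequality. Their floors differ because the filtered noise has second moment $O(\eta^2)$ under telescoping and $O(\eta)$ under independence. As in the source theorem, the results concern the regime in which clipping is inactive.

## A COMPLETE PROOFS

We use the standard descent inequality (Nesterov, 2004, Lemma 1.2.3). Under Assumption 4.1, for all $x,h\in\mathbb R^d$,

$$L(x+h)-L(x)-\langle\nabla L(x),h\rangle=\int_0^1\langle\nabla L(x+sh)-\nabla L(x),h\rangle\,ds\le\frac l2\|h\|^2. \tag{9}$$

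### A.1 Proof of Theorem 4.3 (pathwise bound)

**Step 1 (the shifted recursion).** By (4), $q(m_t-m_{t-1})=l\eta\,(n_t-m_t)$. Put $v_t:=g_t+m_t$. Then (1), (5) and the Lipschitz condition give

$$z_0=w_0,\qquad z_{t+1}=z_t-\eta v_t,\qquad \|\nabla L(z_t)-g_t\|\le q\|m_{t-1}\|.$$

**Step 2 (complete the square and sum).** Apply (9) with $x=z_t$ and $h=-\eta v_t$, and recall that $l\eta=1-q$. Cauchy–Schwarz and Step 1 give $2\langle g_t-\nabla L(z_t),v_t\rangle\le 2q\|m_{t-1}\|\|v_t\|\le q\|m_{t-1}\|^2+q\|v_t\|^2$. Therefore

$$\begin{aligned}
\frac2\eta\big(L(z_{t+1})-L(z_t)\big)
&\le-2\langle\nabla L(z_t),v_t\rangle+(1-q)\|v_t\|^2\\
&\le-2\langle g_t,v_t\rangle+\|v_t\|^2+q\|m_{t-1}\|^2\\
&=-\|g_t\|^2+\|m_t\|^2+q\|m_{t-1}\|^2 .
\end{aligned}$$

Sum over $0\le t<T$. Since $L(z_T)-L(z_0)\ge-\Delta$ and $m_{-1}=0$, this proves (6). $\square$

### A.2 Proof of Theorem 4.4 (both stationarity bounds)

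After taking expectations in (6) and dividing by $T$, it suffices to bound $(1+q)\,\mathbb E\|m_t\|^2$ for each $t$.

**DPSGD bound (8).** The $\xi_s$ are independent and centered, so (4) gives

$$(1+q)\,\mathbb E\|m_t\|^2=(1+q)(1-q)^2\,V\sum_{k=0}^tq^{2k}\le(1-q)V=l\eta V.$$

**TIDE bound (7).** Since $\xi_t$ is centered and independent of $e_{t-1}$, we have $\mathbb E\|e_t\|^2=\beta^2\,\mathbb E\|e_{t-1}\|^2+(1-\beta)^2V$. The initial value $\frac{1-\beta}{1+\beta}V$ is a fixed point of this recursion, so it equals $\mathbb E\|e_t\|^2$ for all $t\ge-1$.

By (2), $n_s=(e_{s-1}-e_s)/(1-\beta)$. Substituting this into (4) and collecting terms gives

$$m_t=\frac{l\eta}{1-\beta}\Big(q^te_{-1}+(1-q)\sum_{s=0}^{t-1}q^{t-1-s}e_s-e_t\Big).$$

The absolute values of the coefficients in parentheses sum to $q^t+(1-q^t)+1=2$. The triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, together with $1+q\le2$, now yields

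$$(1+q)\,\mathbb E\|m_t\|^2\le2\Big(\frac{2l\eta}{1-\beta}\Big)^2\frac{1-\beta}{1+\beta}\,V=\frac{8\,l^2\eta^2V}{1-\beta^2}.\qquad\square$$

### A.3 Proof of Corollary 4.5 (tuned rates)

**DPSGD.** At the stated step size, each term of (8) equals $\sqrt{2l\Delta V/T}$.

**TIDE.** Let $K:=l^2V/(1-\beta^2)$. The stated step size satisfies $\Delta/(\eta T)=5K\eta^2$, so the right side of (7) equals

$$18K\eta^2=18\Big(\frac{K\Delta^2}{25\,T^2}\Big)^{1/3}=\frac95\Big(\frac{40K\Delta^2}{T^2}\Big)^{1/3}.\qquad\square$$
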